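# Decentralized coordination of plug-in electric vehicle charging with nearly cube-root round complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Price-based coordination of plug-in electric vehicles (PEVs) slows as the population grows. Consider $N$ PEVs and $T$ time periods, with a convex generation cost whose derivative is $\kappa$-Lipschitz, local costs that are $1/\nu$-strongly convex, and concave benefits. The convergence guarantee of Ma, Zou, Ran, Shi and Hiskens requires $L=N\kappa\nu<1/2$. For large $L$, accelerated and cutting-plane methods need about $\min\{\sqrt L,T\}$ communication rounds. This paper gives a deterministic protocol that converges linearly to the efficient (socially optimal) strategy for every $L$. It halves its price error bound in $1+\min\{L^{1/3},N,T\}$ rounds, up to a factor polylogarithmic in $T$ and $L$. Each round broadcasts a price profile and a profile of rebooking fees, and collects two aggregate profiles. It is also shown that deterministic protocols using a common price alone need order $\min\{\sqrt L,T\}$ rounds in the worst case, and that deterministic protocols using neither the names of periods nor those of PEVs need order $\min\{L^{1/3},N,T\}$. The improvement is asymptotic, and its constants are large.

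## 1. Introduction

A large population of plug-in electric vehicles (PEVs) can be scheduled without collecting private battery data. An operator broadcasts a signal, every PEV proposes a charging strategy, and the signal is revised in light of the total demand (Gan, Topcu, & Low, 2013; Ma, Callaway, & Hiskens, 2013). Each such *round* involves the whole population, so the number of rounds is a natural measure of the cost of coordination.

Ma, Zou, Ran, Shi, and Hiskens (2016) studied a model that includes battery degradation and demand charges. Their price profile moves a fraction $\eta$ of the way towards the generation marginal cost in each round. Their main result, Corollary 4.1, gives linear convergence to the efficient solution with factor $\alpha=|1-\eta|+2L\eta$, provided $\alpha<1$. Here $L=N\kappa\nu$, where $N$ is the population size, $\kappa$ bounds the slope of the marginal cost, and $\nu$ bounds the price sensitivity of one PEV. The condition can be met only if $L<1/2$.

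Ways of removing this restriction are known. Grammatico (2016) proved exponential convergence to an aggregative equilibrium for quadratic costs, and Le Floch, Belletti, and Moura (2016) gave explicit rates for dual ascent. The dual objective is the sum of a $1/\kappa$-strongly convex term and a term with $N\nu$-Lipschitz gradient. The accelerated method of Nesterov (2013) therefore needs order $\sqrt{1+L}$ rounds, up to logarithms. The known rate for the alternating direction method of multipliers also involves the square root of a condition number (Giselsson & Boyd, 2017). Over $T$ periods, cutting-plane methods need order $T$ rounds, again up to logarithms (Lee, Sidford, & Wong, 2015; Paes Leme & Wong, 2020). For large $L$, the best available bound for protocols that exchange a few profiles per round thus appears to be $\min\{\sqrt L,T\}$.

This paper lowers that bound to $\min\{L^{1/3},N,T\}$, up to logarithms, in the same convex model. Each PEV holds a provisional booking and responds to a price together with a fee for departing from that booking. The fees are temporary, and the final strategies are ordinary responses to the final price. The central observation is that a fee of $\phi$ per unit moves the efficient price by at most about $L^{1/3}\phi$, whatever the bookings are.

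Several tools come from elsewhere. Approximate optimality is tightened in stages, as in cost scaling for network flows (Bertsekas, Polymenakos, & Tseng, 1997; Goldberg & Tarjan, 1990). The sensitivity bound uses a layer count in the spirit of Even and Tarjan (1975). The gradual increase of the fee resembles the recursive regularization of Allen-Zhu (2018). The innermost iteration adapts the area-convex regularizer of Sherman (2017), as developed by Jambulapati, Sidford, and Tian (2019) and Jambulapati and Tian (2023). That technique gives a sublinear rate when used alone. The contributions here are the cube-root sensitivity bound, its conversion into a linear rate, and the accompanying lower bounds.

Section 2 states the model and sharpens the guarantee for the existing price iteration. Section 3 proves the sensitivity bound. The new protocol and its convergence are the subject of Section 4. Section 5 gives lower bounds and comparisons, and Section 6 concludes. Table 1 collects the main notation.

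**Table 1.** Main notation.

| Symbol | Meaning |
|---|---|
| $S\boldsymbol u$ | Aggregate charging profile $\sum_n\boldsymbol u_n$ |
| $\boldsymbol u^{**},\ \boldsymbol p^{**}$ | Efficient strategies and price |
| $\boldsymbol u_n^*(\boldsymbol p)$ | Optimal response of PEV $n$ to $\boldsymbol p$ |
| $L$ | $N\kappa\nu$ |
| $\hat{\boldsymbol p},\ R$ | Reference price and a bound on its error |
| $\boldsymbol z,\ \phi$ | Bookings and base rebooking fee |

## 2. Formulation of the coordination problem

### 2.1. Strategies and costs

PEV $n\in\{1,\dots,N\}$ may charge in a window $\mathcal T_n\subset\{0,\dots,T-1\}$. Its admissible set $\mathcal U_n$ consists of the profiles $\boldsymbol u_n\ge0$ that vanish outside $\mathcal T_n$ and satisfy $\|\boldsymbol u_n\|_1\le\Gamma_n$. Let $\mathcal U=\prod_n\mathcal U_n$. Norms of a collection $\boldsymbol u$ run over all pairs $(n,t)$. The individual utilities and the system cost are

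$$v_n(\boldsymbol u_n)=h_n(\|\boldsymbol u_n\|_1)-\sum_t g_{nt}(u_{nt}),\qquad J(\boldsymbol u)=\sum_t c\big(d_t+(S\boldsymbol u)_t\big)-\sum_n v_n(\boldsymbol u_n),$$

where $\boldsymbol d$ is the base demand. Three assumptions are in force, with $\kappa,\nu>0$.

**(A1)** The generation cost $c$ is convex, and $c'$ is $\kappa$-Lipschitz on a closed interval containing every attainable total demand. Outside that interval, $c'$ is continued by constants.

**(A2)** Each local cost $g_{nt}$ is continuously differentiable on $[0,\Gamma_n]$, with $g_{nt}'(x)-g_{nt}'(x')\ge(x-x')/\nu$ for $x>x'$.

**(A3)** Each benefit $h_n$ is concave and continuously differentiable on $[0,\Gamma_n]$. ∎

Assumption (A2) says that $[g'_{nt}]^{-1}$ is $\nu$-Lipschitz, so $\kappa$ and $\nu$ have the same meaning as in Ma et al. (2016). The cost $J$ has a unique minimizer $\boldsymbol u^{**}$ over $\mathcal U$. The efficient price is $p_t^{**}=c'(d_t+(S\boldsymbol u^{**})_t)$.

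The operator knows $c,\boldsymbol d,N,T,\kappa,\nu$, and a pair $(\boldsymbol p^{(0)},R_0)$ with $R_0>0$ and

$$\|\boldsymbol p^{(0)}-\boldsymbol p^{**}\|_\infty\le R_0. \tag{1}$$

If prices lie in $[0,\varrho_{max}]$, as in Ma et al. (2016), then $R_0=\varrho_{max}$ suffices. PEVs follow the protocol, and all local problems are solved exactly.

### 2.2. Responses to a price profile

Define

$$\boldsymbol u_n^*(\boldsymbol p)=\operatorname*{argmin}_{\boldsymbol u_n\in\mathcal U_n}\{\langle\boldsymbol p,\boldsymbol u_n\rangle-v_n(\boldsymbol u_n)\}.$$

By first-order optimality, $\boldsymbol u^{**}=\boldsymbol u^*(\boldsymbol p^{**})$, and $\boldsymbol p^{**}$ is the only profile with $p_t=c'(d_t+(S\boldsymbol u^*(\boldsymbol p))_t)$ for all $t$.

**Lemma 2.1.** *Let $\boldsymbol\pi=\boldsymbol p-\boldsymbol q$ and $\boldsymbol\Delta_n=\boldsymbol u_n^*(\boldsymbol p)-\boldsymbol u_n^*(\boldsymbol q)$. There are $a_n\in\mathbb R$ and $\theta_{nt}\in[0,\nu]$ such that*

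$$\Delta_{nt}=\theta_{nt}(a_n-\pi_t),\qquad a_n\sum_t\Delta_{nt}\le0. \tag{2}$$

*Moreover, $\|\boldsymbol\Delta_n\|_2\le\nu\|\boldsymbol\pi\|_2$.*

**Proof.** Let $\omega=\|\boldsymbol u_n^*(\boldsymbol p)\|_1$, and let $A_n(\boldsymbol p)$ be $h_n'(\omega)$ minus a KKT multiplier of the capacity constraint. For $t\in\mathcal T_n$, the KKT conditions say that $u_{nt}^*(\boldsymbol p)$ minimizes $g_{nt}(x)-(A_n(\boldsymbol p)-p_t)x$ over $[0,\Gamma_n]$. By (A2), this minimizer is a nondecreasing $\nu$-Lipschitz function of $A_n(\boldsymbol p)-p_t$. The conditions also say that $\omega$ maximizes $h_n(x)-A_n(\boldsymbol p)x$ over $[0,\Gamma_n]$, so a larger $A_n$ cannot give a larger $\omega$. Hence (2) holds with $a_n=A_n(\boldsymbol p)-A_n(\boldsymbol q)$, and with $\theta_{nt}=0$ outside $\mathcal T_n$. Finally,

$$\|\boldsymbol\Delta_n\|_2^2\le\nu\sum_t\Delta_{nt}(a_n-\pi_t)\le\nu\|\boldsymbol\Delta_n\|_2\|\boldsymbol\pi\|_2.\qquad∎$$

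The iteration of Ma et al. (2016) is

$$p_t^+=(1-\eta)p_t+\eta\,c'\big(d_t+(S\boldsymbol u^*(\boldsymbol p))_t\big). \tag{3}$$

The classical maximum-norm argument for gross substitutes (Arrow, Block, & Hurwicz, 1959) already sharpens its guarantee. The result serves as a baseline and covers small $L$.

**Proposition 2.1.** *For every $L$ and $\eta>0$,*

$$\|\boldsymbol p^+-\boldsymbol p^{**}\|_\infty\le\max\{1-\eta,\ \eta(1+2L)-1\}\,\|\boldsymbol p-\boldsymbol p^{**}\|_\infty .$$

*This factor never exceeds $\alpha$, and equals $L/(1+L)$ when $\eta=1/(1+L)$.*

**Proof.** Apply Lemma 2.1 with $\boldsymbol q=\boldsymbol p^{**}$. If $|a_n|>\|\boldsymbol\pi\|_\infty$, then (2) forces $\boldsymbol\Delta_n=0$, and $a_n$ and $\theta_{nt}$ can be reset to zero. So assume $|a_n|\le\|\boldsymbol\pi\|_\infty$. By (A1), for some $\kappa_t\in[0,\kappa]$,

$$p_t^+-p_t^{**}=(1-\eta)\pi_t+\eta\kappa_t\sum_n\theta_{nt}(a_n-\pi_t).$$

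With $s=\kappa_t\sum_n\theta_{nt}\in[0,L]$, the modulus is at most $(|1-\eta-\eta s|+\eta s)\|\boldsymbol\pi\|_\infty$. Maximizing over $s$ gives the claim. ∎

## 3. Sensitivity of the centralized solution

Define the integers

$$\lambda=\Big\lceil4\min\big\{N,\ T,\ (L\ln T)^{1/3}+\ln T\big\}\Big\rceil+5,\qquad m=\big\lceil\log_2\big(32T(1+L)\big)\big\rceil\ge6. \tag{4}$$

The protocol will work with truncated generation costs. Accordingly, let $C_t:\mathbb R\to\mathbb R$ be any convex functions with $\kappa$-Lipschitz derivatives. For bookings $\boldsymbol z\in\mathcal U$ and a fee $\phi>0$, put

$$\hat J(\boldsymbol u)=\sum_tC_t((S\boldsymbol u)_t)-\sum_nv_n(\boldsymbol u_n),\qquad F(\boldsymbol u)=\hat J(\boldsymbol u)+\phi\|\boldsymbol u-\boldsymbol z\|_1, \tag{5}$$

and write $P_t(\boldsymbol u)=C_t'((S\boldsymbol u)_t)$.

**Lemma 3.1.** *Let $\hat{\boldsymbol u}$ minimize $\hat J$ and $\boldsymbol u^\circ$ minimize $F$ over $\mathcal U$. Then $\|P(\boldsymbol u^\circ)-P(\hat{\boldsymbol u})\|_\infty\le\lambda\phi$.*

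**Proof.** First-order optimality gives $\hat{\boldsymbol u}_n=\boldsymbol u_n^*(P(\hat{\boldsymbol u}))$ and $\boldsymbol u_n^\circ=\boldsymbol u_n^*(P(\boldsymbol u^\circ)+\boldsymbol\xi_n)$, where $|\xi_{nt}|\le\phi$. Let $\boldsymbol\pi=P(\boldsymbol u^\circ)-P(\hat{\boldsymbol u})$ and $\boldsymbol\Delta=\boldsymbol u^\circ-\hat{\boldsymbol u}$. Lemma 2.1 and the properties of $C_t$ yield

$$\Delta_{nt}=\theta_{nt}(a_n-\pi_t-\xi_{nt}),\qquad a_n\sum_t\Delta_{nt}\le0,\qquad \pi_t\sum_n\Delta_{nt}\ge\pi_t^2/\kappa. \tag{6}$$

These relations are preserved when $\boldsymbol a,\boldsymbol\pi,\boldsymbol\xi,\boldsymbol\Delta$ all change sign. It therefore suffices to bound $\max_t\pi_t$.

For an integer $i\ge1$, set $s=2i\phi$, $X=\{t:\pi_t>s\}$ and $Y=\{n:a_n>s\}$. By (6),

$$\frac{s|X|}{\kappa}\le\sum_{t\in X}\sum_n\Delta_{nt}-\sum_{n\in Y}\sum_t\Delta_{nt}=\sum_{t\in X,\,n\notin Y}\Delta_{nt}+\sum_{t\notin X,\,n\in Y}(-\Delta_{nt}).$$

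In the first sum on the right $a_n\le s<\pi_t$, and in the second $\pi_t\le s<a_n$. Every term is thus at most $\nu\max\{0,\phi-|a_n-\pi_t|\}\le\nu\phi$. A term can be positive only if both $a_n$ and $\pi_t$ lie in $(s-\phi,s+\phi)$.

Let $N_i$ count the PEVs with $a_n$ in this interval, and let $M_i$ count the periods with $\pi_t>(2i-1)\phi$. At most $M_i-M_{i+1}$ periods have $\pi_t$ in the interval, and $|X|\ge M_{i+1}$. The intervals are disjoint. Hence

$$2i\,M_{i+1}\le\kappa\nu N_i(M_i-M_{i+1}),\qquad \sum_iN_i\le N. \tag{7}$$

Suppose that $\max_t\pi_t>(2r+1)\phi$ for an integer $r\ge1$. Then $M_{r+1}\ge1$, and (7) implies $N_i\ge1$ and $M_i>M_{i+1}$ for all $i\le r$. Thus $r\le N$ and $r<T$, which proves

$$\max_t\pi_t\le\min\{2N+3,\ 2T+1\}\,\phi.$$

Now suppose that $r=2l$. The function $x\mapsto\ln(1+b/x)$ is convex and decreasing for $b>0$. By (7) and Jensen's inequality,

$$\ln T\ge\sum_{i=l+1}^{2l}\ln\frac{M_i}{M_{i+1}}\ge\sum_{i=l+1}^{2l}\ln\Big(1+\frac{2l}{\kappa\nu N_i}\Big)\ge l\ln\Big(1+\frac{2l^2}{L}\Big)\ge\min\Big\{\frac{l^3}{L},\,l\Big\}.$$

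The last step uses $\ln(1+x)\ge\min\{x/2,1\}$. This chain fails for $l=\lfloor\tau\rfloor+1$, where $\tau=(L\ln T)^{1/3}+\ln T$. Therefore $\max_t\pi_t\le(4\tau+5)\phi$ as well. ∎

## 4. Decentralized coordination with rebooking fees

The protocol has three levels.

**(S1)** In a *round*, each PEV responds to a price and a fee, and the operator updates both.

**(S2)** A *cycle* is a fixed number of rounds. At its end, each PEV books the average of its responses and the base fee is raised.

**(S3)** A *stage* is an initial booking followed by $m$ cycles. It halves the bound on the price error.

During a stage, the reference price $\hat{\boldsymbol p}$ and radius $R$ are fixed. The costs $C_t$ in (5) are specified, up to constants, by

$$C_t'(y)=\min\big\{\hat p_t+R,\ \max\{\hat p_t-R,\ c'(d_t+y)\}\big\}. \tag{8}$$

During a cycle, $\boldsymbol z$, $\phi$ and a scale $\beta>0$ are also fixed. Sections 4.1 and 4.2 describe one cycle, and Section 4.3 assembles the algorithm.

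### 4.1. Response of each PEV to a price and a fee

Define the convex functions

$$\psi(x)=(|x|+\beta)\ln(1+|x|/\beta)-|x|,\qquad\Psi(\boldsymbol u)=\sum_{n,t}\psi(u_{nt}-z_{nt}).$$

Then $\psi''(x)=1/(|x|+\beta)$ and $0\le\psi(x)\le|x|\ln(1+|x|/\beta)$.

In round $j$ of the cycle, PEV $n$ receives a price profile $\boldsymbol p^j$ and a fee profile $\boldsymbol f^j\ge0$. It computes

$$\boldsymbol u_n^j=\operatorname*{argmin}_{\boldsymbol u_n\in\mathcal U_n}\Big\{\sum_t\Big[p_t^ju_{nt}+f_t^j|u_{nt}-z_{nt}|+\frac{22R}{j}\psi(u_{nt}-z_{nt})\Big]-v_n(\boldsymbol u_n)\Big\}. \tag{9}$$

As in the ordinary response, the periods are coupled only through the total energy. The problem therefore reduces to a search over one multiplier.

### 4.2. Price and fee update mechanism

The operator keeps normalized price corrections $\boldsymbol e^j$, starting from $\boldsymbol e^0=0$. In round $j$ it broadcasts

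$$p_t^j=\hat p_t+\frac Rj\Big(e_t^{j-1}+\sum_{l=0}^{j-1}e_t^l\Big),\qquad f_t^j=\phi+\frac R{2j}(e_t^{j-1})^2. \tag{10}$$

From the replies it forms

$$\bar y_t^j=\frac1j\sum_{l=1}^j(S\boldsymbol u^l)_t,\qquad\Lambda_t^j=N\beta+\sum_n|u_{nt}^j-z_{nt}|.$$

It then takes $e_t^j$ to be the solution $e$ of

$$\hat p_t+Re=C_t'\big(\bar y_t^j-\Lambda_t^je/j\big). \tag{11}$$

The left side is strictly increasing in $e$, and the right side is continuous and nonincreasing. By (8), there is exactly one solution, and it lies in $[-1,1]$. Equation (11) damps the price most strongly in periods where much energy is being rebooked.

**Lemma 4.1.** *Let $\bar{\boldsymbol u}=I^{-1}\sum_{j=1}^I\boldsymbol u^j$ be the average of $I$ rounds of (9)–(11). For every $\boldsymbol u\in\mathcal U$,*

$$F(\bar{\boldsymbol u})-F(\boldsymbol u)\le\frac RI\Big(22\Psi(\boldsymbol u)+\tfrac32\|\boldsymbol u-\boldsymbol z\|_1+\tfrac32NT\beta\Big). \tag{12}$$

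The Appendix contains the proof. The $1/I$ rate is the one known for box-simplex games (Jambulapati & Tian, 2023; Sherman, 2017). The version needed here allows private convex costs and uses one exchange per iteration.

### 4.3. The coordination algorithm

**Algorithm 1** (*Coordination with rebooking fees*).

- Set $I=160\lambda m^2$, with $\lambda$ and $m$ from (4).
- For stages $s=0,1,2,\dots$:
  - Set $\hat{\boldsymbol p}=\boldsymbol p^{(s)}$, $R=2^{-s}R_0$ and $\gamma=R/(4\lambda m)$. Let $E_i=2^{m-i}R^2/(32\kappa)$ for $0\le i\le m$.
  - Broadcast $\hat{\boldsymbol p}$. Each PEV books $\boldsymbol z_n=\boldsymbol u_n^*(\hat{\boldsymbol p})$.
  - For cycles $i=1,\dots,m$:
    - Set $\phi=i\gamma$ and $\beta=E_{i-1}/(\gamma NT)$.
    - Run $I$ rounds of (9)–(11), starting from $\boldsymbol e^0=0$.
    - Each PEV replaces $\boldsymbol z_n$ by its average response $\bar{\boldsymbol u}_n$.
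  - Set $p_t^{(s+1)}=C_t'(\bar y_t^I)$, using $\bar{\boldsymbol y}^I$ from the last cycle. ∎

**Theorem 4.1** (*Convergence of Algorithm 1*). *Assume (A1)–(A3) and (1). For all $N,T,\kappa,\nu$ and all $s\ge0$,*

$$\|\boldsymbol p^{(s)}-\boldsymbol p^{**}\|_\infty\le2^{-s}R_0.$$

*Consequently, for $0<\varepsilon<TR_0$, a price $\boldsymbol p$ with $\|\boldsymbol p-\boldsymbol p^{**}\|_1\le\varepsilon$ is obtained in*

$$K(\varepsilon)=(160\lambda m^3+1)\big\lceil\log_2(TR_0/\varepsilon)\big\rceil \tag{13}$$

*rounds. The ordinary responses to this price satisfy $\|\boldsymbol u_n^*(\boldsymbol p)-\boldsymbol u_n^{**}\|_2\le\nu\varepsilon$ for all $n$.*

**Remarks:**

(i) Up to a factor polylogarithmic in $T$ and $L$, a stage takes $1+\min\{L^{1/3},N,T\}$ rounds. No restriction on the population size, the windows or the heterogeneity of the PEVs is needed.

(ii) The operator uses only the sums $\sum_nu_{nt}^j$ and $\sum_n|u_{nt}^j-z_{nt}|$. It solves $T$ scalar equations per round. The operator and each PEV keep $O(T)$ numbers of state.

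**Proof of Theorem 4.1.** Consider a stage with $\|\hat{\boldsymbol p}-\boldsymbol p^{**}\|_\infty\le R$. The truncation (8) does not alter the marginal cost at $\boldsymbol u^{**}$. Hence $P(\boldsymbol u^{**})=\boldsymbol p^{**}$, and $\boldsymbol u^{**}$ minimizes $\hat J$. It will be shown by induction that the bookings after $i$ cycles satisfy

$$\hat J(\boldsymbol z)\le\hat J(\boldsymbol u)+i\gamma\|\boldsymbol u-\boldsymbol z\|_1+E_i\qquad\text{for all }\boldsymbol u\in\mathcal U. \tag{14}$$

Initially $\boldsymbol z=\boldsymbol u^*(\hat{\boldsymbol p})$. Optimality of this response, convexity of $C_t$ and Lemma 2.1 give

$$\hat J(\boldsymbol z)-\hat J(\boldsymbol u^{**})\le\langle P(\boldsymbol z)-\hat{\boldsymbol p},\,S(\boldsymbol z-\boldsymbol u^{**})\rangle\le R\sqrt T\cdot N\nu R\sqrt T\le E_0 .$$

Thus (14) holds for $i=0$.

Assume (14) for $i-1$. Let $\boldsymbol u^\circ$ minimize the function $F$ of cycle $i$, and put $\boldsymbol x=\boldsymbol u^\circ-\boldsymbol z$. Since $F$ is $1/\nu$-strongly convex and $F(\boldsymbol z)=\hat J(\boldsymbol z)$,

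$$\frac{\|\boldsymbol x\|_2^2}{2\nu}\le F(\boldsymbol z)-F(\boldsymbol u^\circ)\le E_{i-1}-\gamma\|\boldsymbol x\|_1 .$$

With $B=E_{i-1}/\gamma=NT\beta$, this gives $\|\boldsymbol x\|_1\le B$ and $\|\boldsymbol x\|_2^2\le2\nu E_{i-1}$. The inequality $\ln(1+y)\le m\ln2+2^{-m}y$ then yields

$$\Psi(\boldsymbol u^\circ)\le Bm\ln2+\frac{\|\boldsymbol x\|_2^2}{2^m\beta}\le Bm\ln2+2^{1-m}\nu\gamma NT\le B(m\ln2+1).$$

For the last step, $2^m\ge32TL$ bounds the second term by $\gamma/(16\kappa)$, while $B\ge R^2/(16\kappa\gamma)\ge\gamma/(16\kappa)$. Lemma 4.1 and $m\ge6$ now give

$$F(\bar{\boldsymbol u})-F(\boldsymbol u^\circ)\le\frac{RB}{I}(22m\ln2+25)\le\frac{20mRB}{I}=\frac{\gamma B}2=E_i. \tag{15}$$

So $F(\bar{\boldsymbol u})\le F(\boldsymbol u)+E_i$ for every $\boldsymbol u\in\mathcal U$. Since $\|\boldsymbol u-\boldsymbol z\|_1-\|\bar{\boldsymbol u}-\boldsymbol z\|_1\le\|\boldsymbol u-\bar{\boldsymbol u}\|_1$, the new bookings $\bar{\boldsymbol u}$ satisfy (14). This completes the induction.

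In the last cycle, $\phi=R/(4\lambda)$. Lemma 3.1 gives

$$\|P(\boldsymbol u^\circ)-\boldsymbol p^{**}\|_\infty\le R/4. \tag{16}$$

A convex function with $\kappa$-Lipschitz derivative satisfies

$$C_t(y)-C_t(y')-C_t'(y')(y-y')\ge\frac{(C_t'(y)-C_t'(y'))^2}{2\kappa}.$$

Summing over $t$, and using first-order optimality of $\boldsymbol u^\circ$ and then (15),

$$\frac{\|P(\bar{\boldsymbol u})-P(\boldsymbol u^\circ)\|_2^2}{2\kappa}\le F(\bar{\boldsymbol u})-F(\boldsymbol u^\circ)\le E_m=\frac{R^2}{32\kappa}.$$

Thus $\|P(\bar{\boldsymbol u})-P(\boldsymbol u^\circ)\|_\infty\le R/4$. Since $\boldsymbol p^{(s+1)}=P(\bar{\boldsymbol u})$, combining this with (16) gives $\|\boldsymbol p^{(s+1)}-\boldsymbol p^{**}\|_\infty\le R/2$.

Each stage uses $mI+1$ rounds, and $\|\cdot\|_1\le T\|\cdot\|_\infty$ for price profiles. This proves (13). The bound on the responses follows from Lemma 2.1. ∎

## 5. Lower bounds and comparisons

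Throughout this section, $N,T,\kappa,\nu$ are given. All instances satisfy (A1)–(A3) and (1). They use $c(y)=\kappa y^2/2$, $\Gamma_n=\nu$ and $h_n(\omega)=\bar A\omega$, with $\bar A$ specified below.

### 5.1. Protocols that use prices alone

A protocol is *price-only* if, in each round, the operator broadcasts an arbitrary common profile $\boldsymbol p$ and observes the responses $\boldsymbol u_n^*(\boldsymbol p)$. This class contains (3), accelerated dual ascent and cutting-plane methods. The next result shows that no deterministic member attains the rate of Theorem 4.1 in general. Its proof is a resisting-oracle argument in the manner of Nemirovsky and Yudin (1983).

**Theorem 5.1.** *Suppose $M=\min\{T,\lfloor\sqrt L/2\rfloor\}\ge2$. For every deterministic price-only protocol with fewer than $M$ rounds, there is an instance with identical PEVs on which its output satisfies $\|\boldsymbol p-\boldsymbol p^{**}\|_\infty\ge R_0/8$.*

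**Proof.** Take $\boldsymbol d=\boldsymbol p^{(0)}=0$, $R_0=3L/M$ and $\bar A=L+M+2$. All PEVs share a window of $M$ periods and have $g_{nt}(x)=b_tx+x^2/(2\nu)$. Since $0\le u_{nt}\le\nu$, optimality of a response implies

$$u_{nt}^*(\boldsymbol p)>0\ \Longrightarrow\ p_t+b_t<p_{t'}+b_{t'}+1\quad\text{for every }t'\text{ in the window}. \tag{17}$$

The coefficients $b_t$ are assigned as the protocol runs. In round $j$, choose an unassigned period of the window with the lowest broadcast price, and set its coefficient to $j$. All later coefficients will be at least $j+1$. By (17), the response in round $j$ uses no period that remains unassigned. It is therefore independent of the later choices.

It may be assumed that exactly $M-1$ rounds are used, so one period $t_0$ remains. Consider the two completions $b_{t_0}=M$ and $b_{t_0}=\bar A$. In both, efficient prices lie in $[0,L]$, so the choice of $\bar A$ makes every PEV charge fully. Hence $\sum_tp_t^{**}=L$. By (17), and because unused periods have price zero, efficient prices differ by at most $M\le L/(4M)$ across periods with $b_t\le M$.

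In the first completion, $p_{t_0}^{**}\ge L/M-M\ge R_0/4$. In the second, $t_0$ is unused and $p_{t_0}^{**}=0$. In both, every price is at most $L/(M-1)+M\le R_0$, so (1) holds. The protocol returns the same output in the two cases, and its error is at least $R_0/8$ in one of them. ∎

### 5.2. Protocols that do not use names

Give each period $t$ a *record*, initially $(d_t,p_t^{(0)})$. In each round, append first the entry broadcast for $t$, and then the sum of the replies for $t$ from the PEVs with $t\in\mathcal T_n$. Entries may be vectors of any length. A deterministic protocol is *anonymous* if both of the following hold.

- The broadcast entry for $t$, and the final price for $t$, depend only on the record of $t$, the multiset of all records, and the public data $c,N,T,\kappa,\nu,R_0$.
- All PEVs use one reply rule. The reply of PEV $n$ for $t$ depends only on the same information, on $(\Gamma_n,h_n,g_{nt})$, and on the multiset of pairs (record of $t'$, $g_{nt'}$) over $t'\in\mathcal T_n$.

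Such protocols may use memory, deviation costs, and global quantities such as inner products of past profiles. Algorithm 1, iteration (3), accelerated dual ascent and the synchronous method of Gan et al. (2013) are all of this kind. The next proof uses indistinguishability, as in the theory of anonymous networks (Angluin, 1980).

**Theorem 5.2.** *Suppose $r=\lfloor\frac18\min\{L^{1/3},N,T\}\rfloor\ge1$. There is an instance on which every deterministic anonymous protocol with fewer than $r$ rounds has $\|\boldsymbol p-\boldsymbol p^{**}\|_\infty\ge R_0/8$.*

**Proof.** Let $M=4r$, and arrange $2M$ of the periods in two rings of length $M$. Each pair of neighboring periods is the window of $n_0=\lfloor N/(2M)\rfloor\ge N/(4M)$ PEVs. Any other PEVs have empty windows. Take $g_{nt}(x)=x^2/(2\nu)$ and $\bar A=L+3$, and put

$$\rho=\kappa\nu n_0/2\ge L/(8M)\ge M^2.$$

Set $\kappa d_t=1$ on an arc of $M/2$ periods of the first ring, and $d_t=0$ elsewhere on the rings. Off the rings, set $\kappa d_t=2\rho$. Let $p_t^{(0)}=2\rho$ for all $t$, and $R_0=1$.

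At prices in $[2\rho,2\rho+1]$, a PEV with window $\{t,t'\}$ charges fully and draws $\nu(1+p_{t'}-p_t)/2$ in period $t$. On each ring, let $\boldsymbol x$ solve

$$x_t-\rho(x_{t-1}-2x_t+x_{t+1})=\kappa d_t. \tag{18}$$

Evaluating (18) at a maximum and a minimum of $\boldsymbol x$ shows that $0\le x_t\le1$. The fixed-point characterization in Section 2.2 then gives $p_t^{**}=2\rho+x_t$ on the rings and $p_t^{**}=2\rho$ elsewhere. In particular, (1) holds.

On the second ring, $\boldsymbol x=0$. On the first, $\boldsymbol x$ has mean $1/2$ and second differences of modulus at most $1/\rho$. Moving away from a minimum, the $l$th increment is at most $l/\rho$. The range of $\boldsymbol x$ is therefore at most $\sum_{l\le M/2}l/\rho\le M^2/(4\rho)\le1/4$. Hence $x_t\ge1/4$ throughout the first ring.

Let $Z_j$ consist of the second ring and those periods of the first ring at distance greater than $j$ from the loaded arc. All periods in $Z_j$ have the same record after $j$ rounds. This is clear for $j=0$. If it holds for $j$, then any period of $Z_{j+1}$ and both its neighbors lie in $Z_j$, and all of $Z_j$ receives the same broadcast entry. The $2n_0$ replies summed at that period are then the same for every period of $Z_{j+1}$, which proves the claim for $j+1$.

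For $j<r$, the set $Z_j$ meets both rings. The protocol therefore assigns equal prices to two periods whose efficient prices differ by at least $1/4$. ∎

Four stages of Algorithm 1 reduce the error below $R_0/8$. For this task, the algorithm is thus optimal among deterministic anonymous protocols, up to a factor polylogarithmic in $T$ and $L$.

### 5.3. Comparison with earlier bounds

**Table 2.** Rounds needed for a fixed relative price accuracy when $L\ge1$, omitting constants and logarithms.

| Protocol | Rounds |
|---|---|
| Iteration (3), as analyzed by Ma et al. (2016) | No guarantee |
| Iteration (3), by Proposition 2.1 | $L$ |
| Accelerated dual ascent | $\sqrt L$ |
| Cutting planes | $T$ |
| Any deterministic price-only protocol | At least $\min\{\sqrt L,T\}$ |
| **Algorithm 1** | $\min\{L^{1/3},N,T\}$ |
| Any deterministic anonymous protocol | At least $\min\{L^{1/3},N,T\}$ |

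The gain over $\min\{\sqrt L,T\}$ is polynomial in $L$ whenever $L^{a}\le T\le L^{b}$ for fixed $b\ge a>1/3$. For example, fix $\kappa\nu$ and let $N=T^2$ grow. Every deterministic price-only protocol then needs $\Omega(N^{1/2})$ rounds in the worst case, whereas Algorithm 1 needs $O(N^{1/3}\log^{10/3}N)$.

For small $L$, iteration (3) is the better choice. The example of Ma et al. (2016) has $L=29/60$, $T=24$, $R_0=0.3$ and $\varepsilon=10^{-4}$, and their bound is 334 rounds. With $\eta=1/(1+L)$, Proposition 2.1 gives the factor $29/89$ and a bound of 10 rounds.

## 6. Conclusions

Under (A1)–(A3), a PEV population of any size can be steered to the efficient strategy at a linear rate. Up to logarithms, the number of rounds grows at most as the cube root of $N\kappa\nu$. Deterministic coordination by a common price alone cannot achieve this in general, and no deterministic anonymous protocol has a smaller exponent. The constants and logarithmic factors in (13) are large, and no advantage is claimed at present-day problem sizes. This paper does not settle how far those factors can be reduced, or what randomized and non-anonymous protocols can achieve.

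## Appendix. Proof of Lemma 4.1

The argument is an optimistic follow-the-regularized-leader analysis (Rakhlin & Sridharan, 2013), with a joint regularizer of the type introduced by Sherman (2017). Squares of vectors are taken entrywise.

Let $H_t$ be the convex conjugate of $y\mapsto(C_t(y)-\hat p_ty)/R$, and let $H(\boldsymbol e)=\sum_tH_t(e_t)$. By (8), $\operatorname{dom}H\subset[-1,1]^T$. Define

$$G(\boldsymbol u)=\frac1R\Big(\langle\hat{\boldsymbol p},S\boldsymbol u\rangle-\sum_nv_n(\boldsymbol u_n)+\phi\|\boldsymbol u-\boldsymbol z\|_1\Big),$$

$$\Phi(\boldsymbol u,\boldsymbol e)=G(\boldsymbol u)+\langle\boldsymbol e,S\boldsymbol u\rangle-H(\boldsymbol e).$$

Then $F(\boldsymbol u)=R\sup_{\boldsymbol e}\Phi(\boldsymbol u,\boldsymbol e)$.

Write $\Lambda_t(\boldsymbol u)=\sum_n(|u_{nt}-z_{nt}|+\beta)$. Put $\boldsymbol u^0=\boldsymbol z$ and $\boldsymbol e^{-1}=0$, and let $\boldsymbol u^{I+1}$ denote the comparison point in (12). Set

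$$\boldsymbol\Lambda^j=\boldsymbol\Lambda(\boldsymbol u^j),\qquad\boldsymbol\delta^j=\boldsymbol e^j-\boldsymbol e^{j-1},\qquad\boldsymbol\sigma^j=(\boldsymbol e^j)^2-(\boldsymbol e^{j-1})^2 .$$

Note that $|\delta_t^j|\le2$ and $|\sigma_t^j|\le2|\delta_t^j|$.

### A.1. Estimates for a single pair $(n,t)$

Drop the indices $n,t$, and define

$$x^j=u^j-z,\qquad w^j=|x^j|+\beta,\qquad\mu^j=|x^j-x^{j-1}|,$$

$$D^j=\psi(x^j)-\psi(x^{j-1})-\psi'(x^{j-1})(x^j-x^{j-1}).$$

Bounding $\psi''$ from below between $x^{j-1}$ and $x^j$ gives

$$D^j\ge\frac{(\mu^j)^2}{2(w+\mu^j)}\qquad\text{for both }w=w^{j-1}\text{ and }w=w^j. \tag{19}$$

For $|\delta|\le2$, the arithmetic–geometric mean inequality and (19) yield

$$|\delta|\mu^j\le\tfrac1{10}\delta^2(w^{j-1}+\mu^j)+5D^j\le\tfrac1{10}\delta^2w^{j-1}+\tfrac15|\delta|\mu^j+5D^j.$$

Therefore

$$|\delta|\mu^j\le\tfrac18\delta^2w^{j-1}+\tfrac{25}4D^j. \tag{20}$$

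Apply (20) at index $j+1$, use $\delta^2w^j\le\delta^2w^{j-1}+2|\delta|\mu^j$, and then apply (20) at index $j$:

$$\begin{aligned}|\delta|(2\mu^{j+1}+\mu^j)&\le\tfrac14\delta^2w^{j-1}+\tfrac32|\delta|\mu^j+\tfrac{25}2D^{j+1}\\&\le\tfrac12\delta^2w^{j-1}+\tfrac{75}8D^j+\tfrac{25}2D^{j+1}.\end{aligned} \tag{21}$$

Finally, let $W=w^{I+1}+\mu^{I+1}\ge w^I$. By (19),

$$D^{I+1}\ge\frac{(W-w^{I+1})^2}{2W}\ge\tfrac12w^I-w^{I+1}. \tag{22}$$

Below, $\mathcal D^j$ denotes the sum of $D^j$ over all pairs $(n,t)$.

### A.2. Summation over the rounds

For $0\le j\le I$, define

$$X^j(\boldsymbol u)=jG(\boldsymbol u)+\Big\langle\boldsymbol e^{j-1}+\sum_{l=0}^{j-1}\boldsymbol e^l,S\boldsymbol u\Big\rangle+\tfrac12\langle\boldsymbol\Lambda(\boldsymbol u),(\boldsymbol e^{j-1})^2\rangle+22\Psi(\boldsymbol u),$$

$$Y^j(\boldsymbol e)=jH(\boldsymbol e)-\Big\langle\boldsymbol e,\sum_{l=1}^jS\boldsymbol u^l\Big\rangle+\tfrac12\langle\boldsymbol\Lambda^j,(\boldsymbol e)^2\rangle,$$

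with the convention $0\cdot H=0$. For $j\ge1$, the function $(R/j)X^j$ equals the sum of the objectives in (9), up to a constant. So $\boldsymbol u^j$ minimizes $X^j$ over $\mathcal U$. Equation (11) is equivalent to $\bar y_t^j-\Lambda_t^je_t^j/j\in\partial H_t(e_t^j)$, so $\boldsymbol e^j$ minimizes $Y^j$. Both statements also hold for $j=0$, with minimum values zero.

The functions $X^j-22\Psi$ and $Y^j-\frac12\langle\boldsymbol\Lambda^j,(\cdot)^2\rangle$ are convex. Hence

$$X^{j-1}(\boldsymbol u^j)\ge X^{j-1}(\boldsymbol u^{j-1})+22\mathcal D^j,\qquad 1\le j\le I+1, \tag{23}$$

$$Y^{j-1}(\boldsymbol e^j)\ge Y^{j-1}(\boldsymbol e^{j-1})+\tfrac12\langle\boldsymbol\Lambda^{j-1},(\boldsymbol\delta^j)^2\rangle,\qquad1\le j\le I.$$

Let $\Theta^j=X^j(\boldsymbol u^j)+Y^j(\boldsymbol e^j)$. Adding the increments $(X^j-X^{j-1})(\boldsymbol u^j)$ and $(Y^j-Y^{j-1})(\boldsymbol e^j)$ gives

$$\begin{aligned}\Theta^j-\Theta^{j-1}\ge{}&G(\boldsymbol u^j)+H(\boldsymbol e^j)+22\mathcal D^j+\tfrac12\langle\boldsymbol\Lambda^{j-1},(\boldsymbol\delta^j)^2\rangle+\langle\boldsymbol\delta^{j-1}-\boldsymbol\delta^j,S\boldsymbol u^j\rangle\\&+\tfrac12\langle\boldsymbol\Lambda^j,\boldsymbol\sigma^{j-1}\rangle+\tfrac12\langle\boldsymbol\Lambda^j-\boldsymbol\Lambda^{j-1},(\boldsymbol e^j)^2\rangle.\end{aligned} \tag{24}$$

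Fix $\boldsymbol e\in\operatorname{dom}H$. By (23) at $j=I+1$,

$$\Theta^I+22\mathcal D^{I+1}\le X^I(\boldsymbol u^{I+1})+Y^I(\boldsymbol e). \tag{25}$$

Two identities will be used:

$$\sum_{j=1}^I\langle\boldsymbol\Lambda^j-\boldsymbol\Lambda^{j-1},(\boldsymbol e^j)^2\rangle=\langle\boldsymbol\Lambda^I,(\boldsymbol e^I)^2\rangle-\sum_{j=1}^I\langle\boldsymbol\Lambda^{j-1},\boldsymbol\sigma^j\rangle,$$

$$X^I(\boldsymbol u^{I+1})=IG(\boldsymbol u^{I+1})+\Big\langle\sum_{j=1}^I\boldsymbol e^j-\boldsymbol\delta^I,S\boldsymbol u^{I+1}\Big\rangle+\tfrac12\langle\boldsymbol\Lambda^{I+1},(\boldsymbol e^I)^2-\boldsymbol\sigma^I\rangle+22\Psi(\boldsymbol u^{I+1}).$$

Sum (24) over $j=1,\dots,I$, insert the result in (25), and use $\boldsymbol\delta^0=\boldsymbol\sigma^0=0$. This gives

$$\begin{aligned}\sum_{j=1}^I\big[\Phi(\boldsymbol u^j,\boldsymbol e)-\Phi(\boldsymbol u^{I+1},\boldsymbol e^j)\big]\le{}&22\Psi(\boldsymbol u^{I+1})+\tfrac12\langle\boldsymbol\Lambda^{I+1}-\boldsymbol\Lambda^I,(\boldsymbol e^I)^2\rangle+\tfrac12\langle\boldsymbol\Lambda^I,(\boldsymbol e)^2\rangle\\&-22\sum_{j=1}^{I+1}\mathcal D^j-\sum_{j=1}^I\mathcal E^j,\end{aligned} \tag{26}$$

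where

$$\mathcal E^j=\tfrac12\langle\boldsymbol\Lambda^{j-1},(\boldsymbol\delta^j)^2\rangle+\langle\boldsymbol\delta^j,S(\boldsymbol u^{j+1}-\boldsymbol u^j)\rangle+\tfrac12\langle\boldsymbol\Lambda^{j+1}-\boldsymbol\Lambda^{j-1},\boldsymbol\sigma^j\rangle .$$

The last two terms of $\mathcal E^j$ have total modulus at most $\sum_{n,t}|\delta_t^j|(2\mu_{nt}^{j+1}+\mu_{nt}^j)$. By (21),

$$-\mathcal E^j\le\tfrac{75}8\mathcal D^j+\tfrac{25}2\mathcal D^{j+1}.$$

Since $\frac{75}8+\frac{25}2<22$ and $22-\frac{25}2>1$, the second line of (26) is at most $-\mathcal D^{I+1}$. By (22), the two inner-product terms in the first line sum to at most

$$\tfrac12\|\boldsymbol\Lambda^{I+1}\|_1+\tfrac12\|\boldsymbol\Lambda^I\|_1\le\tfrac32\|\boldsymbol\Lambda^{I+1}\|_1+\mathcal D^{I+1}.$$

The right side of (26) is thus at most $22\Psi(\boldsymbol u^{I+1})+\frac32(\|\boldsymbol u^{I+1}-\boldsymbol z\|_1+NT\beta)$. By convexity, the left side is at least $I\big(\Phi(\bar{\boldsymbol u},\boldsymbol e)-F(\boldsymbol u^{I+1})/R\big)$. Taking the supremum over $\boldsymbol e$ proves (12). ∎

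## References

Allen-Zhu, Z. (2018). How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *Advances in neural information processing systems 31*.

Angluin, D. (1980). Local and global properties in networks of processors. In *ACM symposium on theory of computing* (pp. 82–93).

Arrow, K., Block, H., & Hurwicz, L. (1959). On the stability of the competitive equilibrium, II. *Econometrica*, 27(1), 82–109.

Bertsekas, D., Polymenakos, L., & Tseng, P. (1997). An ε-relaxation method for separable convex cost network flow problems. *SIAM Journal on Optimization*, 7(3), 853–870.

Even, S., & Tarjan, R. (1975). Network flow and testing graph connectivity. *SIAM Journal on Computing*, 4(4), 507–518.

Gan, L., Topcu, U., & Low, S. (2013). Optimal decentralized protocol for electric vehicle charging. *IEEE Transactions on Power Systems*, 28(2), 940–951.

Giselsson, P., & Boyd, S. (2017). Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 62(2), 532–544.

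Goldberg, A., & Tarjan, R. (1990). Finding minimum-cost circulations by successive approximation. *Mathematics of Operations Research*, 15(3), 430–466.

Grammatico, S. (2016). Exponentially convergent decentralized charging control for large populations of plug-in electric vehicles. In *IEEE conference on decision and control*.

Jambulapati, A., Sidford, A., & Tian, K. (2019). A direct Õ(1/ε) iteration parallel algorithm for optimal transport. arXiv:1906.00618.

Jambulapati, A., & Tian, K. (2023). Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627.

Le Floch, C., Belletti, F., & Moura, S. (2016). Optimal charging of electric vehicles for load shaping: A dual-splitting framework with explicit convergence bounds. *IEEE Transactions on Transportation Electrification*, 2(2), 190–199.

Lee, Y. T., Sidford, A., & Wong, S. C. (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. In *IEEE symposium on foundations of computer science*.

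Ma, Z., Callaway, D., & Hiskens, I. (2013). Decentralized charging control of large populations of plug-in electric vehicles. *IEEE Transactions on Control Systems Technology*, 21(1), 67–78.

Ma, Z., Zou, S., Ran, L., Shi, X., & Hiskens, I. (2016). Efficient decentralized coordination of large-scale plug-in electric vehicle charging. *Automatica*, 69, 35–47.

Nemirovsky, A., & Yudin, D. (1983). *Problem complexity and method efficiency in optimization*. Wiley.

Nesterov, Y. (2013). Gradient methods for minimizing composite functions. *Mathematical Programming*, 140, 125–161.

Paes Leme, R., & Wong, S. C. (2020). Computing Walrasian equilibria: Fast algorithms and structural properties. *Mathematical Programming*, 179, 343–384.

Rakhlin, A., & Sridharan, K. (2013). Online learning with predictable sequences. In *Conference on learning theory*.

Sherman, J. (2017). Area-convexity, ℓ∞ regularization, and undirected multicommodity flow. In *ACM symposium on theory of computing*.
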